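\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
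\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\noise}{\boldsymbol{\eta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fhat}{\hat f}
\newcommand{\qhat}{\hat q}
\newcommand{\rhat}{\hat r}

\title{Influence-Weighted Conformal Prediction:\\ Dimension-Free Conditional Coverage and Oracle Width\\ at a Near-Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage-weighted conformal prediction (LWCP) rescales least-squares residuals by a function of the leverage $h(x)$. Its efficiency theorem gives asymptotic coverage conditional on leverage when the dimension $p$ is fixed and the variance function is known. We introduce Influence-Weighted Conformal Prediction (IWCP), which learns its weight from the whole vector of coefficients that least squares places on the training responses. IWCP keeps distribution-free marginal validity. Its efficiency guarantee is non-asymptotic, conditions on the full test feature, allows $p$ proportional to the training size $n$, and requires knowledge of neither the variance function nor the noise law. If the noise has a positive continuous density of bounded variation and all moments, the conditional coverage gap and the deviation from the oracle width are $O(n^{-1/3+\epsilon}+n_2^{-1/2}+\Prob(h(X)>L))$, where $n_2$ is the calibration size and $\epsilon>0$, $L\ge1$ are fixed. The constant depends on neither $p$ nor the feature distribution. The exponent $1/3$ is minimax optimal for matching the oracle at every aspect ratio. We also show that the worst-case gap of LWCP itself is of order $p/n$, so that it can persist in proportional dimension. The main tool is a spectral bound for out-of-sample prediction errors that holds for every feature distribution.
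\end{abstract}

\section{Introduction}\label{sec:intro}

Split conformal prediction \citep{vovk2005,lei2018} turns any predictor into an interval with finite-sample marginal coverage. How that coverage is distributed over the feature space depends on how the residuals are normalized. \citet{fadnavis2026} proposed normalizing by a function of the leverage $h(x)=x^\top(\bX_1^\top\bX_1)^{-1}x$, where $\bX_1$ is the training design. The main efficiency result of that paper, its Theorem~3.4, concerns the model
\[
Y=X^\top\beta^*+\sigma\sqrt{g(h(X))}\,\eta
\]
with $g$ increasing and known, and $p$ fixed. It states that the weight $w^*=g^{-1/2}$ gives asymptotically correct coverage conditional on $h(X)$, at no asymptotic cost in width. The accompanying bound on the coverage gap is $O(\sqrt{p/n}+n_2^{-1/2})$.

With $p$ fixed, the leverage of a test point tends to zero in probability. Leverage matters most when $p$ is comparable to $n$, and two difficulties arise there. First, the prediction error is a weighted sum of the test noise and the training noise, both of constant order. Unless the noise is Gaussian, the shape of its law changes with $x$, and no residual reveals a single noise variable. Second, all calibration residuals share the same training noise, so they are dependent even when the features are held fixed.

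We handle the first difficulty by computing the law of the weighted sum under many candidate models and selecting one on held-out data. We handle the second by proving that exchangeability of the features forces the dependence to be weak wherever leverage is bounded.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Framework (Section~\ref{sec:method}).} IWCP has no tuning parameters, does not use $\sigma$, $g$ or the law of $\eta$, and is marginally valid under exchangeability.

\item \textbf{Efficiency (Theorem~\ref{thm:main}).} IWCP attains feature-conditional coverage and oracle width at rate $n^{-1/3+2/(3q)+\epsilon}$ when the noise has a regular density and $q$ moments. The dimension and the feature distribution enter the bound only through $\Prob(h(X)>L)$.

\item \textbf{Spectral bound (Theorem~\ref{thm:spectral}).} For every feature distribution, the covariance operator of the least-squares estimation error on $\{h\le L\}$ has norm $O_p(n^{-1+\epsilon})$.

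\item \textbf{Optimal rate (Theorem~\ref{thm:minimax}).} No procedure approaches the oracle faster than $n^{-1/3}$, for any $p\le\gamma n$ with $\gamma<1$.

\item \textbf{Leverage alone (Theorem~\ref{thm:leverage}).} For smooth noise the gap of LWCP is $O(p/n+1/n_2)$, the square of the earlier bound. There are designs on which every leverage weight has a gap of order at least $p/n$, up to calibration error.
\end{enumerate}

\subsection{Related Work}\label{sec:related}

\paragraph{Conditional coverage.} Useful distribution-free conditional coverage is impossible \citep{barber2021}, so some model is needed. Recent finite-sample theory includes the general decomposition of \citet{min2026}, the bounds of \citet{isaev2026} for conformalized quantile regression, and those of \citet{conrad2026} for localized calibration. To give a vanishing gap, such bounds need accurate conditional quantiles given the training sample, or localization in feature space. Neither is generally available when $p\asymp n$, where even the regression function cannot be estimated consistently \citep{mourtada2022}. Dividing a score by an estimate of its conditional quantile, as IWCP does, is an instance of the rectification of \citet{plassier2025}.

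\paragraph{Prediction intervals for least squares.} \citet{burnaev2014} and \citet{zhang2020} study efficiency and feature-conditional validity for fixed $p$. In proportional dimension, \citet{steinberger2023} and \citet{gibbs2025} obtain coverage conditional on the training sample and averaged over the test feature. Our target is the complementary one, which the classical Gaussian interval meets: coverage conditional on the features and averaged over the noise. Computing the law of the prediction error from a surrogate noise law goes back to the bootstrap of \citet{stine1985}. \citet{elkaroui2018} show that residuals are a poor surrogate when $p\asymp n$ and propose deconvolution. Our analysis never requires the noise law itself to be estimated accurately.

\paragraph{Leverage scores and proof techniques.} The closest work is \citet{fadnavis2026}. Its proportional-regime analysis covers Gaussian designs, where leverage concentrates at one value and the unweighted method also has a vanishing gap. The identity linking out-of-sample and in-sample leverage is used by \citet{mourtada2022}; we use a block version. Our selection rule adapts the minimum-distance estimate of \citet{yatracos1985}; see also \citet{devroye2001}. The spectral bound combines a Mayer-type cluster expansion with the graph-sum inequality of \citet{bai2010} and \citet{mingo2012}. The use of nestedness to control calibration without a lower bound on the density also appears in \citet[Proposition~3]{isaev2026}. We know of no earlier polynomial rate for feature-conditional coverage together with oracle width when $p\asymp n$, the design is general and the noise law is unknown.

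\section{Influence-Weighted Conformal Prediction}\label{sec:method}

\paragraph{Setup.} Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. The data consist of a training set $\cD_1$ of size $n\ge3$, indexed by $1,\dots,n$, a calibration set $\cD_2$ of size $n_2$, and two auxiliary sets $\cD_3,\cD_4$, each of size $m=\lceil n/\log n\rceil$. The test point is $(X,Y)$. An intercept, if wanted, is a constant coordinate of the features. The least-squares predictor is
\[
\fhat(x)=a(x)^\top\bY_1,\qquad a(x)=(\bX_1^{+})^\top x\in\R^n,
\]
where $\bX_1^+$ is the pseudoinverse. We call $a(x)$ the \emph{influence vector}. Set $h(x)=\|a(x)\|^2$ if $x$ lies in the row space of $\bX_1$, and $h(x)=\infty$ otherwise. For a design of full column rank this is the usual leverage. Training points have $h_k:=h(X_k)\le1$.

\begin{definition}[Candidate half-widths]\label{def:cand}
Let $K=\lceil n^{1/3}\rceil$. The \emph{knots} are $\infty$ and the values $h(X_i)$, $i\in\cD_1\cup\cD_3$. A candidate $\theta$ consists of integers $v,B\in\{1,\dots,n\}$, knots $t_1,\dots,t_K$, and levels $u_1,\dots,u_K\in\{0,1/n,\dots,1\}$. It specifies a scale function and a noise quantile function,
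\[
s_\theta(h)=\frac vK\sum_{j=1}^K\one\{h\ge t_j\},\qquad
\xi_\theta(u)=-B+\frac{2B}K\sum_{j=1}^K\one\{u>u_j\}.
\]
With $U_0,\dots,U_n$ independent and uniform on $(0,1)$, let
\[
R_\theta(x)=s_\theta(h(x))\,\xi_\theta(U_0)-W_\theta(x),\qquad
W_\theta(x)=\sum_{k=1}^n a_k(x)\,s_\theta(h_k)\Bigl(\xi_\theta(U_k)-\int_0^1\xi_\theta\Bigr).
\]
The half-width $r_\theta(x)$ is $1/n$ plus the lower $\tau$-quantile of $|R_\theta(x)|$, computed with the data held fixed.
\end{definition}

\begin{definition}[IWCP prediction interval]\label{def:iwcp}
For $c:\R^p\to[-1,1]$, put
\[
S(c,\theta)=\frac1m\sum_{i\in\cD_4}c(X_i)\bigl(\one\{|Y_i-\fhat(X_i)|\le r_\theta(X_i)\}-\tau\bigr).
\]
Let $\hat\theta$ minimize $\max_{\theta',\theta''}|S(\sign(r_{\theta'}-r_{\theta''}),\theta)|$ over $\theta$, and write $\rhat=r_{\hat\theta}$. The IWCP interval is
\[
\hat\cC(x)=\bigl[\fhat(x)-\qhat\,\rhat(x),\ \fhat(x)+\qhat\,\rhat(x)\bigr],
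\]
where $\qhat$ is the $\lceil\tau(n_2+1)\rceil$-th smallest of the scores $|Y_i-\fhat(X_i)|/\rhat(X_i)$, $i\in\cD_2$. If this index exceeds $n_2$, then $\qhat=\infty$.
\end{definition}

The rule prefers a candidate whose empirical coverage shows no imbalance between the regions where one candidate is wider or narrower than another. For a positive weight $w(x)$, we write $\hat\cC^w$ for the interval obtained by using $1/w$ in place of $\rhat$. LWCP is the case in which $w$ is a function of $h$.

\begin{algorithm}[t]
\caption{Influence-Weighted Conformal Prediction}\label{alg:iwcp}
\begin{algorithmic}[1]
\Require Data $\cD_1,\dots,\cD_4$, test feature $x$, level $\alpha$
\State From $\cD_1$, compute $a(\cdot)$, $h(\cdot)$ and $\fhat$
\State From the features in $\cD_1\cup\cD_3$, form the candidates $r_\theta$
\State On $\cD_4$, select $\rhat$
\State On $\cD_2$, compute the conformal quantile $\qhat$
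\State \Return $\fhat(x)\pm\qhat\,\rhat(x)$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost.} There are at most $n^2(2n+1)^K(n+1)^K=\exp(O(n^{1/3}\log n))$ candidates, whatever the value of $p$. Algorithm~\ref{alg:iwcp} is therefore finite but, unlike LWCP, does not run in polynomial time. Our results concern statistical performance.

\section{Theoretical Results}\label{sec:theory}

\subsection{Finite-Sample Marginal Coverage}

The standard split conformal guarantee is unaffected by learning the weight.

\begin{proposition}[Marginal coverage]\label{prop:marginal}
If the calibration and test points are exchangeable given $\cD_1,\cD_3,\cD_4$, then $\Prob(Y\in\hat\cC(X)\mid\cD_1,\cD_3,\cD_4)\ge1-\alpha$.
\end{proposition}
\begin{proof}
The conditioning fixes $\fhat$ and $\rhat$, so the $n_2+1$ scores are exchangeable. The test score exceeds $\qhat$ only if it strictly exceeds $\lceil\tau(n_2+1)\rceil$ of the others. At most $\alpha(n_2+1)$ of the scores can do so.
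\end{proof}

\subsection{Efficiency Under Unknown Heteroscedasticity}

\begin{assumption}[Linear model with leverage-dependent scale]\label{asm:model}
The features are iid with an arbitrary law $P_X$ on $\R^p$. Every point, including the test point, satisfies $Y_i=X_i^\top\beta^*+s(h(X_i))\,\eta_i$. The $\eta_i$ are iid and independent of the features, with mean $0$, variance $1$ and a continuous distribution function $F$. The scale $s=\sigma\sqrt g:[0,\infty]\to(0,\infty)$ is nondecreasing on $[0,\infty)$.
\end{assumption}

This is the model of \citet{fadnavis2026}, without continuity or strict monotonicity of $g$. Define
\[
G_x(t)=\Prob\bigl(|Y-\fhat(X)|\le t\mid\bX_1,\,X=x\bigr),\qquad r^*(x)=\min\{t:G_x(t)\ge\tau\}.
\]
The \emph{oracle} $\cC^*(x)=\fhat(x)\pm r^*(x)$ is the shortest conditionally valid interval centered at $\fhat(x)$ whose width is determined by the features. For Gaussian noise of constant variance $\sigma^2$, it is the classical interval with half-width $\sigma z_{1-\alpha/2}\sqrt{1+h(x)}$. We assess a prediction set $\cC$ by three quantities:
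\begin{align*}
\gap(\cC)&=\E\,\bigl|\Prob(Y\in\cC(X)\mid\bX_1,X)-\tau\bigr|,\\
\dis(\cC)&=\Prob\bigl(Y\in\cC(X)\,\triangle\,\cC^*(X)\bigr),\\
\wid(\cC)&=\E\min\bigl\{1,\bigl||\cC(X)|-|\cC^*(X)|\bigr|\bigr\}.
\end{align*}
Since $G_x$ is continuous, the oracle has conditional coverage exactly $\tau$, and hence $\gap\le\dis$. By Jensen's inequality, $\gap$ also bounds the mean error of coverage conditional on $h(X)$ alone. The width loss is truncated because, with $P_X$ unrestricted, even the oracle may have infinite expected width.

\begin{theorem}[Dimension-free efficiency of IWCP]\label{thm:main}
Let Assumption~\ref{asm:model} hold. For $q>2$, $\epsilon>0$ and $L\ge1$, put
\[
\rho=n^{-\frac13+\frac2{3q}+\epsilon}+n_2^{-1/2}+\Prob(h(X)>L).
\]
\begin{enumerate}
\item \textbf{(Conditional coverage.)} If $\E|\eta|^q<\infty$ and $F$ has a density $f$ of finite total variation $\TV(f)$, then
\[
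\gap(\hat\cC)\le\dis(\hat\cC)\le C\rho .
\]
The constant depends only on $\epsilon$, $L$, $s(0)$, $s(L)$, $\E|\eta|^q$ and $\TV(f)$.

\item \textbf{(Oracle width.)} If in addition $f$ is bounded away from zero on compact sets, then $\wid(\hat\cC)\le C'\rho$, where $C'$ may also depend on $\alpha$ and $F$.

\item \textbf{(No regularity.)} Fix any $F$ and $s$ allowed by Assumption~\ref{asm:model}. Let $n,n_2\to\infty$, with $p$, $P_X$ and $\beta^*$ varying in any way such that $h(X)=O_p(1)$. Then $\gap(\hat\cC)\le\dis(\hat\cC)\to0$. If $F$ is strictly increasing, then also $\wid(\hat\cC)\to0$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Discretizing $s$ and $F$ gives one candidate that reproduces $G_x$ for most $x$ with $h(x)\le L$. The discretization errors are centered, so they accumulate with the $\ell_2$ norm of $a(x)$, which is at most $\sqrt L$. The selection rule finds a comparable candidate provided that all the statistics $S(c,\theta)$ are close to their means given the features in $\cD_1\cup\cD_3$. This requires exponential concentration in the shared training noise, which follows from Theorem~\ref{thm:spectral} and Talagrand's inequality. The full proof is in Appendix~\ref{app:main}.
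\end{proofsketch}

\begin{theorem}[Spectral bound for influence vectors]\label{thm:spectral}
Let the features be iid with any law $P_X$ on $\R^p$, and for $L\ge1$ let
\[
\bM_L=\int_{\{h\le L\}}a(x)a(x)^\top\,dP_X(x).
\]
For every integer $k\ge2$, we have $\E\tr(\bM_L^k)\le C_{k,L}\,n^{1-k}$, where $C_{k,L}$ depends only on $k$ and $L$.
\end{theorem}

The matrix $\bM_L$ is $n\times n$, so $\tr(\bM_L^k)\ge n^{1-k}(\tr\bM_L)^k$. The bound therefore has the right order whenever $\tr\bM_L$ is of constant order.

\begin{proofsketch}
Add $k$ new points to the design. The trace is the mean of a smooth function of the corresponding $k\times k$ block of the residual projection. By exchangeability, this block can be replaced by a uniformly random principal block. A cluster expansion turns the average over blocks into graph sums, and the symmetries of the function remove every graph that is not two-edge connected. Each remaining sum has about $n^k$ terms but size $O(n)$. The full proof is in Appendix~\ref{app:spectral}.
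\end{proofsketch}

\begin{remark}[The leverage tail]\label{rem:tail}
For every $P_X$, we have $\E\min\{1,h(X)\}\le2p/(n+1)$ by Lemma~\ref{lem:block}. Part~3 therefore covers every design with $p=o(n)$, and in particular the fixed-$p$ setting of \citet{fadnavis2026}. When $p\asymp n$, the condition $h(X)=O_p(1)$ is necessary for the prediction error to have variance $O_p(1)$, since for a full-rank design that variance is at least $s(0)^2(1+h(X))$. For the designs in Theorems~\ref{thm:minimax} and~\ref{thm:leverage}, leverage does not concentrate when $p\asymp n$, yet $\Prob(h(X)>L)$ is exponentially small.
\end{remark}

\subsection{Optimal Rate}

Suppose that $\eta$ has all moments, $n_2\ge n^{2/3}$ and $\Prob(h(X)>L)=O(n^{-1/3})$. Then Theorem~\ref{thm:main} gives the rate $n^{-1/3+\epsilon}$ for every $\epsilon>0$. The gap alone admits no lower bound, since a random choice between $\R$ and $\emptyset$ has gap zero. For matching the oracle, the exponent cannot be improved.

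\begin{theorem}[Minimax lower bound]\label{thm:minimax}
For $\alpha,\gamma\in(0,1)$ there are constants $c,L,n_0>0$ with the following property. For all $n\ge n_0$ and $1\le p\le\gamma n$, there is a law $P_X$ with $\Prob(h(X)>L)\le e^{-cn}$ such that every prediction set $\cC$ built from $N\ge n$ observations, including $\cD_1$, satisfies
\[
\sup_s\dis(\cC)\ge cN^{-1/3},\qquad\sup_s\wid(\cC)\ge cN^{-1/3}.
\]
Here $\beta^*=0$, the noise is standard Gaussian, and $s$ ranges over nondecreasing functions with values in $[1,2]$.
\end{theorem}
\begin{proofsketch}
A random radial factor spreads the leverage over about $N^{1/3}$ bins. Raising $s$ by $N^{-1/3}$ on one bin cannot be detected reliably, but it moves the oracle by that order. The full proof is in Appendix~\ref{app:minimax}.
\end{proofsketch}

\subsection{Limits of Leverage-Only Weights}

The next result sharpens the analysis of LWCP and shows why more than leverage is needed.

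\begin{theorem}[The gap of LWCP]\label{thm:leverage}
Let Assumption~\ref{asm:model} hold.
\begin{enumerate}
\item \textbf{(Upper bound.)} Suppose that $F$ has a positive Lipschitz density, and let $w^*(x)=1/s(h(x))$. Put $\bar h=\int\min\{1,h\}\,dP_X$. For every $x$,
\[
\bigl|\Prob(Y\in\hat\cC^{w^*}(X)\mid\bX_1,X=x)-\tau\bigr|\le C\bigl(h(x)+\bar h+1/n_2\bigr).
\]
Consequently $\gap(\hat\cC^{w^*})\le C(p/n+1/n_2)$. The constants depend only on $\alpha$, $F$ and $s(1)/s(0)$.

\item \textbf{(Lower bound.)} For every $\alpha$ there are a constant scale $s$, a two-component Gaussian mixture $F$, and constants $c,L,n_0>0$ with the following property. For all $n\ge n_0$ and $1\le p\le n/4$, there is a law $P_X$ with $\Prob(h(X)>L)\le e^{-cn}$ such that
\[
\gap(\hat\cC^w)\ge c\,p/n-n_2^{-1/2}-C_{\alpha,\epsilon}\,n^{-1/2+\epsilon}
\]
for every $\epsilon>0$ and every positive weight $w$ that is determined by $\bX_1$ and satisfies $w(-x)=w(x)$. Moreover, $\wid(\cC)\ge c\,p/n$ for every prediction set with $|\cC(-x)|=|\cC(x)|$, however it depends on the data.
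\end{enumerate}
\end{theorem}

Part~2 covers every function of leverage, and also division by the exact standard deviation of the prediction error. At $p=\lfloor n/4\rfloor$ and $n_2=n$, all these methods have a gap bounded away from zero. On the same problem, the gap of IWCP is $O(n^{-1/3+\epsilon})$.

\begin{proofsketch}
In Part~1, the first-order effects of estimation and calibration have mean zero. In Part~2, the points $x$ and $-x$ have equal leverage, but for a fraction of order $p/n$ of features their prediction errors are close to $\sigma(\eta_0-\eta_k)$ and $\sigma(\eta_0+\eta_k)$. For skewed noise these have different quantiles. The full proof is in Appendix~\ref{app:leverage}.
\end{proofsketch}

\section{Conclusion}

Conformal intervals around least squares can achieve feature-conditional coverage and oracle width when $p\asymp n$, with the scale function and the noise law both unknown (Theorem~\ref{thm:main}). Only a bound on the leverage tail is required of the design. For light-tailed noise the rate is optimal up to a factor $n^\epsilon$ (Theorem~\ref{thm:minimax}), and leverage weights alone cannot attain it (Theorem~\ref{thm:leverage}). The main bound is an average over the test feature, and we make no claim that it holds uniformly in $x$. We leave open whether a polynomial-time method attains the same rate, and whether the loss $2/(3q)$ in the exponent is necessary for heavy-tailed noise.

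\appendix
\section*{Supplementary Material}

Appendix~\ref{app:prelim} collects notation and quoted results. Appendix~\ref{app:spectral} proves the spectral bound, Appendices~\ref{app:lemmas} and~\ref{app:main} prove the efficiency theorem, and Appendices~\ref{app:minimax} and~\ref{app:leverage} prove the two remaining theorems.

\section{Proofs}

\subsection{Notation and Quoted Results}\label{app:prelim}

Constants $c,C$ may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. Besides Hoeffding's and Pinsker's inequalities, we use four known facts.

\begin{enumerate}
\item[(F1)] \textbf{Graph sums} \citep[Theorem~6]{mingo2012}. Consider a directed multigraph, possibly with loops, whose underlying undirected graph is connected and stays connected after the removal of any one edge. Attach a complex $N\times N$ matrix $T^e$ to each edge $e=(u,v)$. Then $|\sum_{i}\prod_e T^e_{i_ui_v}|\le N\prod_e\|T^e\|$, where $i$ ranges over all maps from the vertices to $\{1,\dots,N\}$.

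\item[(F2)] \textbf{Talagrand's convex concentration} \citep[Corollary~4.10]{ledoux2001}. Let $Z$ have independent coordinates, each in an interval of length $2B$, and let $T$ be convex and $\ell$-Lipschitz. Then $\Prob(|T(Z)-\E T(Z)|\ge u)\le C\exp(-cu^2/(B\ell)^2)$ with universal constants. Hence $\E\max_T|T(Z)-\E T(Z)|\le CB\ell\sqrt D$ for any family of at most $e^D$ such functions, $D\ge1$.

\item[(F3)] \textbf{Gaussian matrices} \citep[Theorem~II.13]{davidson2001}. For $p\le N$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

\item[(F4)] \textbf{Uniform order statistics.} Let the $n_2$ calibration scores be iid with a continuous distribution function, and let $\Pi$ be the value of that function at $\qhat$. With $j=\lceil\tau(n_2+1)\rceil$, the variable $\Pi$ is $\mathrm{Beta}(j,n_2+1-j)$, or equals $1$ if $j=n_2+1$. In both cases $|\E\Pi-\tau|\le1/n_2$ and $\E(\Pi-\tau)^2\le1/n_2$.
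\end{enumerate}

Let $\cF$ be the $\sigma$-field generated by the features in $\cD_1\cup\cD_3$. Write $\noise=(\eta_1,\dots,\eta_n)$ for the training noise and $\eta_0$ for the test noise. Put $s_x=s(h(x))$ and $\kappa=s(1)/s(0)$. The prediction error at $x$ is
\[
R(x)=s_x\eta_0-W(x),\qquad W(x)=\fhat(x)-x^\top\beta^*.
\]
If $h(x)<\infty$, then $\bX_1^\top a(x)=x$, so $W(x)=\sum_ka_k(x)s(h_k)\eta_k$. Given $\cF$ and $\noise$, the distribution function of $|R(x)|$ is
\[
G_x^{\noise}(t)=F\Bigl(\frac{W(x)+t}{s_x}\Bigr)-F\Bigl(\frac{W(x)-t}{s_x}\Bigr),
\]
and $G_x(t)=\E[G_x^{\noise}(t)\mid\cF]$. For a half-width function $r$, let
\[
\cE(r)=\int|G_x(r(x))-\tau|\,dP_X(x).
\]

We measure the regularity of the noise by
\[
\tail(B)=\bigl(\E[\eta^2\one\{|\eta|>B\}]\bigr)^{1/2},\qquad
\Omega(t)=\inf_{\tilde F}\bigl\{\|F-\tilde F\|_\infty+t\TV(\tilde f)\bigr\},
\]
where $\tilde F$ ranges over distribution functions with a density $\tilde f$ of bounded variation. The function $\Omega$ is concave and nondecreasing, and $\Omega(Ct)\le C\Omega(t)$ for $C\ge1$. Convolving the uniformly continuous $F$ with narrow uniform laws shows that $\Omega(t)\to0$ as $t\to0$. Since $\sup\tilde f\le\TV(\tilde f)$,
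\begin{equation}\label{eq:modulus}
\sup_y\{F(y+t)-F(y)\}\le2\Omega(t).
\end{equation}

\subsection{The Spectral Bound}\label{app:spectral}

\begin{lemma}[Block identity]\label{lem:block}
Append rows $x_1,\dots,x_k$ to $\bX_1$ to form $\bX$. Let $\bP$ be the orthogonal projection onto $\ker\bX^\top$, and let $Q$ be its $k\times k$ block on the new rows. Then $Q$ is invertible if and only if every $h(x_u)$ is finite. In that case,
\[
Q^{-1}=\Id+\bA^\top\bA,\qquad\bA=[a(x_1),\dots,a(x_k)].
\]
Consequently, for iid features, $\E\min\{1,h(X)\}\le2p/(n+1)$.
\end{lemma}
\begin{proof}
The block $Q$ is singular exactly when the column space of $\bX$ contains a nonzero vector supported on the new rows. This means that some $b\in\ker\bX_1$ has $x_u^\top b\ne0$ for some $u$, that is, some $x_u$ lies outside the row space of $\bX_1$.

Otherwise $\ker\bX^\top$ is the sum of $\ker\bX_1^\top\times\{0\}$ and the column space of $V=\bigl(\begin{smallmatrix}-\bA\\ \Id\end{smallmatrix}\bigr)$. The sum is orthogonal because each $a(x_u)$ lies in the column space of $\bX_1$. So $Q$ is the lower right block of $V(V^\top V)^{-1}V^\top$, which is $(\Id+\bA^\top\bA)^{-1}$.

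For $k=1$ and $x_1=X$, we obtain $1-Q=h(X)/(1+h(X))\ge\frac12\min\{1,h(X)\}$, reading the ratio as $1$ if $h(X)=\infty$. By exchangeability, $\E(1-Q)=\E\tr(\Id-\bP)/(n+1)\le p/(n+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:spectral}}]
Constants in this proof depend only on $k$ and $L$.

\emph{Step 1: A smooth function of a random block.} Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1+L]$ and to $0$ on $[2+L,\infty)$, and set $\chi(\infty)=0$. The matrix $\bM=\int\chi(1+h)\,aa^\top dP_X$ satisfies $\bM\succeq\bM_L\succeq0$, so it suffices to bound $\E\tr(\bM^k)$. Choose a smooth compactly supported $\chi_0$ equal to $1$ on $[0,k]$. For a symmetric positive definite $k\times k$ matrix $Q$, define
\[
\varphi(Q)=\chi_0(\tr Q^2)\prod_{u=1}^k\chi\bigl((Q^{-1})_{uu}\bigr)\,(Q^{-1})_{u,u+1},
\]
with indices modulo $k$. Set $\varphi=0$ on all other symmetric matrices. Wherever $\varphi\ne0$ we have $\tr Q^{-1}\le k(2+L)$. The support of $\varphi$ is thus a compact subset of the open positive definite cone, and $\varphi$ is smooth. It has two symmetries:
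\begin{enumerate}
\item[(a)] $\varphi(DQD)=\varphi(Q)$ for every diagonal matrix $D$ of signs, because each index appears twice in the cyclic product.
\item[(b)] $\varphi(Q)=0$ if $Q$ is block diagonal for a split of $\{1,\dots,k\}$ into two nonempty parts, because the cycle must cross between the parts.
\end{enumerate}

Append $k$ independent draws from $P_X$ to the design. Put $N=n+k$, and let $\bP$ and $Q$ be as in Lemma~\ref{lem:block}. Expanding the trace and applying that lemma gives $\E\tr(\bM^k)=\E\varphi(Q)$. The $N$ rows are exchangeable, so
\[
\E\tr(\bM^k)=\frac{(N-k)!}{N!}\;\E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\varphi\bigl((\bP_{i_ui_v})_{u,v}\bigr).
\]
The prefactor is at most $n^{-k}$. It remains to show that the sum is at most $CN$ in absolute value for every $N\times N$ orthogonal projection $\bP$.

\emph{Step 2: Cluster expansion.} Let $e$ range over the pairs $u<v$. Fourier inversion gives
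\[
\varphi(Q)=\int\hat\varphi(t)\prod_u\exp(\mathrm i t_uQ_{uu})\prod_e\exp(\mathrm i t_eQ_e)\,dt
\]
with $\hat\varphi$ a Schwartz function. In each off-diagonal factor, substitute $\exp(\mathrm iy)=1+\mathrm i\sin y-2\sin^2(y/2)$. This yields $\varphi=\sum_\mu\varphi_\mu$, where $\mu$ assigns a multiplicity $\mu_e\in\{0,1,2\}$ to each pair and
\begin{equation}\label{eq:cluster}
\varphi_\mu(Q)=\int\hat\varphi(t)\prod_u\exp(\mathrm i t_uQ_{uu})\prod_{\mu_e=1}\mathrm i\sin(t_eQ_e)\prod_{\mu_e=2}\bigl(-2\sin^2(t_eQ_e/2)\bigr)\,dt .
\end{equation}
Equivalently, $\varphi_\mu$ arises from $\varphi$ by one operation for each pair $e$, and these operations commute. If $\mu_e=0$, set $Q_e=0$. If $\mu_e=1$, take the odd part in $Q_e$. If $\mu_e=2$, take the even part in $Q_e$ and subtract the value at $Q_e=0$.

Regard $\mu$ as a multigraph on $\{1,\dots,k\}$ with $\mu_e$ parallel edges on the pair $e$. If some cut is crossed by no edge, then $\varphi_\mu=0$ by (b). Suppose that some cut is crossed by exactly one edge $e$. After all other crossing entries are set to zero, (a) shows that $\varphi$ is even in $Q_e$. Its odd part vanishes, so again $\varphi_\mu=0$. Only multigraphs satisfying the hypothesis of (F1) remain.

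\emph{Step 3: Summation.} Let $\Sigma_y$ be the matrix with entries $\sin(y\bP_{ij})$. We have $|\sin z-z|\le z^2/2$ and $\sum_j\bP_{ij}^2\le1$. The symmetric matrix $\Sigma_y-y\bP$ therefore has absolute row sums at most $y^2/2$, and
\[
\|\Sigma_y\|\le|y|+y^2/2 .
\]
Fix $t$ and a remaining $\mu$, and evaluate the products in \eqref{eq:cluster} at $Q=(\bP_{i_ui_v})$. Up to a constant factor, the result is a product of matrix entries over the edges of a multigraph. A single edge carries $\Sigma_{t_e}$, and each of two parallel edges carries $\Sigma_{t_e/2}$. Each vertex also has a loop carrying a diagonal unitary matrix.

To impose distinctness, multiply by $\prod_{u<v}(1-\one\{i_u=i_v\})$ and expand. Each term only adds edges carrying the identity matrix, so (F1) still applies. The sum over distinct indices is thus at most $N$ times a fixed polynomial in $\|t\|$. Integrating against $|\hat\varphi(t)|$ and summing over $\mu$ gives the bound $CN$.
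\end{proof}

\subsection{Supporting Lemmas}\label{app:lemmas}

In this subsection and in Proposition~\ref{prop:master}, Assumption~\ref{asm:model} holds, $\epsilon>0$, $L\ge1$, and $B$ is a positive integer. Constants depend only on $\epsilon$, $L$, $s(0)$ and $s(L)$.

\begin{lemma}[Averaging out the training noise]\label{lem:decouple}
Take an $\cF$-measurable family of at most $e^D$ pairs of functions $c:\R^p\to[-1,1]$ and $r:\R^p\to[0,\infty)$, where $D\ge1$. Let
\[
\Gamma=\max_{(c,r)}\Bigl|\int c(x)\bigl\{G_x^{\noise}(r(x))-G_x(r(x))\bigr\}\,dP_X(x)\Bigr|.
\]
Then $\E\Gamma\le\Prob(h(X)>L)+C\,\Omega\bigl(B\sqrt D\,n^{-1/2+\epsilon}+\tail(B)\bigr)$.
\end{lemma}
\begin{proof}
Condition on $\cF$. Fix $\tilde F$ with $V=\TV(\tilde f)<\infty$. For $h(x)\le L$, let $b(x)\in\R^n$ have coordinates $a_k(x)s(h_k)/s_x$. For each pair, define
\[
T(y)=\int_{\{h\le L\}}c(x)\Bigl\{\tilde F\Bigl(b(x)^\top y+\frac{r(x)}{s_x}\Bigr)-\tilde F\Bigl(b(x)^\top y-\frac{r(x)}{s_x}\Bigr)\Bigr\}\,dP_X(x).
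\]
Then $\Gamma\le P_X(h>L)+4\|F-\tilde F\|_\infty+\max_T|T(\noise)-\E T(\noise)|$.

\emph{Truncation.} Let $\bar\eta_k$ be $\eta_k$ clipped to $[-B,B]$ and then centered. The differences $\eta_k-\bar\eta_k$ are independent and centered, with variance at most $\tail(B)^2$. Since $\tilde F$ is $V$-Lipschitz and $\|b(x)\|\le\kappa\sqrt L$,
\[
\E\max_T|T(\noise)-T(\bar\noise)|\le2V\int_{\{h\le L\}}\E|b^\top(\noise-\bar\noise)|\,dP_X\le2V\kappa\sqrt L\,\tail(B).
\]

\emph{Convexity.} The Jordan decomposition of $\tilde f$ gives $\tilde F=F_1-F_2$ with $F_1,F_2$ convex and $V$-Lipschitz. Split $c$ into its positive and negative parts $c_\pm$. Then $T(y)-T(0)$ is a signed sum of eight functions of the form
\[
y\mapsto\int_{\{h\le L\}}c_\pm(x)\bigl\{F_j(b(x)^\top y+z(x))-F_j(z(x))\bigr\}\,dP_X(x),\qquad z(x)=\pm r(x)/s_x .
\]
Each is convex. Each is also $V\kappa\|\bM_L\|^{1/2}$-Lipschitz, because $\int_{\{h\le L\}}(b^\top y)^2dP_X\le\kappa^2\|\bM_L\|\|y\|^2$. By (F2),
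\[
\E\max_T|T(\bar\noise)-\E T(\bar\noise)|\le CVB\sqrt D\,\|\bM_L\|^{1/2}.
\]

Now average over $\cF$. Theorem~\ref{thm:spectral} with $k\ge1/(2\epsilon)$ gives $\E\|\bM_L\|^{1/2}\le(\E\tr\bM_L^k)^{1/(2k)}\le Cn^{-1/2+\epsilon}$. Taking the infimum over $\tilde F$ completes the proof.
\end{proof}

\begin{lemma}[A good candidate exists]\label{lem:approx}
Suppose that $B\le n$ and $s(L)\le n$, and put $\delta_0=B/K+\tail(B)$. There is an $\cF$-measurable candidate $\theta$ with
\[
\E\,\cE(r_\theta)\le\Prob(h(X)>L)+C\{\Omega(\delta_0)+\delta_0\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: The scale.} Take $v=\lceil s(L)\rceil$ and let $I_j=\{t<\infty:s(t)\ge jv/K\}$. Let $t_j$ be the smallest knot in $I_j$, or $\infty$ if there is none. Since $s$ is nondecreasing, for $h\le L$ we have
\[
0\le s(h)-s_\theta(h)\le\frac vK+\frac vK\sum_{j=1}^K\one\{h\in I_j,\ h<t_j\}.
\]
The sum vanishes at knots, so $s(h_k)-s_\theta(h_k)\le v/K$ for every training point. Given $\bX_1$, the value $h(X)$ and the $m$ leverages from $\cD_3$ are iid. The $j$-th indicator equals one at $h(X)$ only if $h(X)$ is the strict minimum of those among these $m+1$ values that lie in $I_j$. This has probability at most $1/(m+1)$. Hence
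\begin{equation}\label{eq:scale}
\E\int_{\{h\le L\}}\{s(h)-s_\theta(h)\}\,dP_X\le\frac vK+\frac v{m+1}\le\frac CK .
\end{equation}

\emph{Step 2: The noise.} Let $u_j$ be $F(-B+2Bj/K)$ rounded up to a multiple of $1/n$. We may realize the uniforms in Definition~\ref{def:cand} as $U_k=F(\eta_k)$, $0\le k\le n$. Without the rounding, $\xi_\theta(U_k)$ would almost surely lie within $2B/K$ of $\eta_k$ clipped to $[-B,B]$. The rounding changes it with probability at most $K/n\le C/K^2$, and by at most $2B$. Also $\Prob(|\eta|>B)\le\tail(B)^2\le\tail(B)$. It follows that
\begin{equation}\label{eq:noise}
\Prob\bigl(|\xi_\theta(U_k)-\eta_k|>2B/K\bigr)\le C\delta_0,\qquad
\E(\xi_\theta(U_k)-\eta_k)^2\le C\delta_0^2 .
\end{equation}

\emph{Step 3: The prediction error.} Condition on $\cF$ and fix $x$ with $h(x)\le L$. Both $W(x)$ and $W_\theta(x)$ are sums of independent centered terms, so Steps~1 and~2 give
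\[
\E(W(x)-W_\theta(x))^2=\sum_ka_k(x)^2\Var\bigl(s(h_k)\eta_k-s_\theta(h_k)\xi_\theta(U_k)\bigr)\le C\delta_0^2 .
\]
By \eqref{eq:noise}, outside an event of probability $C\delta_0$,
\[
|R(x)-R_\theta(x)|\le Z_x:=2Bs(L)/K+B\{s_x-s_\theta(h(x))\}+|W(x)-W_\theta(x)| .
\]
When this bound holds, the events $\{|R(x)|\le t\}$ and $\{|R_\theta(x)|\le t\}$ can differ only if $R(x)$ is within $Z_x$ of $t$ or of $-t$. The variable $\eta_0$ is independent of $(W(x),Z_x)$. By \eqref{eq:modulus},
\[
\sup_t\bigl|G_x(t)-\Prob(|R_\theta(x)|\le t)\bigr|\le C\delta_0+4\,\E\,\Omega\bigl(2Z_x/s(0)\bigr).
\]
Since $G_x$ is continuous, the same quantity bounds $|G_x(t)-\tau|$ when $t$ is the $\tau$-quantile of $|R_\theta(x)|$. Adding $1/n$ to this quantile changes $G_x$ by at most $4\Omega(1/(ns(0)))\le C\Omega(\delta_0)$.

Finally, \eqref{eq:scale} gives $\E\int_{\{h\le L\}}Z_x\,dP_X\le C\delta_0$. Integrate over $x$ and $\cF$, and apply Jensen's inequality to the concave function $\Omega$. On $\{h>L\}$, bound $|G_x-\tau|$ by $1$.
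\end{proof}

\subsection{Efficiency of IWCP}\label{app:main}

All three parts of Theorem~\ref{thm:main} follow from one inequality.

\begin{proposition}[General bound]\label{prop:master}
With $\delta=Bn^{-1/3+\epsilon}+\tail(B)$,
\[
\dis(\hat\cC)+\E\,\cE(\qhat\,\rhat)\le C\bigl\{\Omega(\delta)+\delta+n_2^{-1/2}+\Prob(h(X)>L)\bigr\}.
\]
\end{proposition}
\begin{proof}
If $B>n$ or $s(L)>n$, then $\delta$ is bounded below by a constant and there is nothing to prove. Otherwise, let $\theta_0$ be the candidate of Lemma~\ref{lem:approx}, and note that $\delta_0\le\delta$.

\emph{Step 1: Uniform deviations.} For each candidate, define
\[
\Lambda_\theta(t)=\int G_x(t\,r_\theta(x))\,dP_X,\qquad
\Lambda^{\noise}_\theta(t)=\int G^{\noise}_x(t\,r_\theta(x))\,dP_X .
\]
Both are continuous distribution functions. Choose $\cF$-measurable $t_{\theta,i}$ with $\Lambda_\theta(t_{\theta,i})=i/n$ for $0<i<n$. Let $\cR$ consist of $r^*$, all $r_\theta$ and all $t_{\theta,i}r_\theta$. Define $\Gamma$ as in Lemma~\ref{lem:decouple}, using all pairs $(c,r)$ in which $r\in\cR$ and $c$ is either $1$ or the sign of a difference of two members of $\cR$. We may take $D=CK\log n$. The lemma, applied with $\epsilon/2$, gives
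\[
\E\Gamma\le\Prob(h(X)>L)+C\Omega(\delta).
\]
By monotonicity, $\sup_t|\Lambda_\theta^{\noise}(t)-\Lambda_\theta(t)|\le\Gamma+1/n$ for every $\theta$.

Next let
\[
\Delta=\max_{c,\theta}\Bigl|S(c,\theta)-\int c(x)\{G_x(r_\theta(x))-\tau\}\,dP_X\Bigr|,
\]
where $c$ ranges over the functions $\sign(r_{\theta'}-r_{\theta''})$. Given $\cF$ and $\noise$, the points of $\cD_4$ are iid, and $S(c,\theta)$ has mean $\int c\,\{G_x^{\noise}(r_\theta)-\tau\}\,dP_X$. Hoeffding's inequality and a union bound give
\[
\E\Delta\le\E\Gamma+C\sqrt{K\log n/m}\le\E\Gamma+C\delta .
\]

\emph{Step 2: Selection.} Define the pseudometric
\[
d(r,r')=\int|G_x(r)-G_x(r')|\,dP_X=\int\sign(r-r')\{G_x(r)-G_x(r')\}\,dP_X ,
\]
and define $d^{\noise}$ in the same way from $G_x^{\noise}$. Then $\cE(r)=d(r,r^*)$, and $|d-d^{\noise}|\le2\Gamma$ on $\cR\times\cR$. By the choice of $\hat\theta$,
\[
\max_c|S(c,\hat\theta)|\le\max_c|S(c,\theta_0)|\le\cE(r_{\theta_0})+\Delta .
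\]
Taking $c=\sign(\rhat-r_{\theta_0})$ gives $d(\rhat,r_{\theta_0})\le S(c,\hat\theta)-S(c,\theta_0)+2\Delta$. Together with the triangle inequality, this yields
\begin{equation}\label{eq:select}
\cE(\rhat)\le3\,\cE(r_{\theta_0})+4\Delta .
\end{equation}

\emph{Step 3: Calibration.} Given $\cD_1,\cD_3,\cD_4$, the calibration scores are iid with distribution function $\Lambda^{\noise}_{\hat\theta}$. By (F4), $\Pi=\Lambda^{\noise}_{\hat\theta}(\qhat)$ satisfies $\E|\Pi-\tau|\le n_2^{-1/2}$. Multiplication by $\qhat$ moves every half-width in the same direction, and $|\Lambda_{\hat\theta}(1)-\tau|\le\cE(\rhat)$. Therefore
\begin{align*}
d^{\noise}(\qhat\rhat,\rhat)&=|\Pi-\Lambda^{\noise}_{\hat\theta}(1)|\le|\Pi-\tau|+\cE(\rhat)+\Gamma,\\
d(\qhat\rhat,\rhat)&=|\Lambda_{\hat\theta}(\qhat)-\Lambda_{\hat\theta}(1)|\le|\Pi-\tau|+\cE(\rhat)+\Gamma+1/n .
\end{align*}
So both $d^{\noise}(\qhat\rhat,r^*)$ and $\cE(\qhat\rhat)$ are at most $|\Pi-\tau|+2\cE(\rhat)+3\Gamma+1/n$. The intervals $\hat\cC(x)$ and $\cC^*(x)$ have the same center, so $\dis(\hat\cC)=\E\,d^{\noise}(\qhat\rhat,r^*)$. Take expectations and insert \eqref{eq:select}, Step~1 and Lemma~\ref{lem:approx}.
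\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Part 1.} We have $\Omega(t)\le t\TV(f)$ and $\tail(B)\le(\E|\eta|^q)^{1/2}B^{1-q/2}$. The choice $B=\lceil n^{2/(3q)}\rceil$ gives $\delta\le Cn^{-1/3+2/(3q)+\epsilon}$. Proposition~\ref{prop:master} then bounds both $\dis(\hat\cC)$ and $\E\,\cE(\qhat\rhat)$ by $C\rho$.

\textbf{Part 2.} Let $h(x)\le L$. By Chebyshev's inequality, $r^*(x)\le\bar r:=s(L)\sqrt{(1+L)/\alpha}$, and $|W(x)|\le s(L)\sqrt{2L}$ with conditional probability at least $1/2$. Put $y_0=(\bar r+1+s(L)\sqrt{2L})/s(0)$. For $0\le t\le t+u\le\bar r+1$, it follows that
\[
G_x(t+u)-G_x(t)\ge\ell(u):=\tfrac12\min_{|y|\le y_0}\{F(y+u/s(L))-F(y)\}.
\]
Thus $|G_x(t)-\tau|\ge\ell(\min\{1,|t-r^*(x)|\})$ for all $t\in[0,\infty]$, and
\begin{equation}\label{eq:width}
\E\Bigl[\ell\bigl(\min\{1,|\qhat\rhat(X)-r^*(X)|\}\bigr)\one\{h(X)\le L\}\Bigr]\le\E\,\cE(\qhat\rhat).
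\end{equation}
The lower bound on $f$ gives $\ell(u)\ge cu$ on $[0,1]$. Hence $\wid(\hat\cC)\le C\,\E\,\cE(\qhat\rhat)+\Prob(h(X)>L)\le C'\rho$.

\textbf{Part 3.} In the proof of Proposition~\ref{prop:master}, the term $\Prob(h(X)>L)$ enters only through Lemmas~\ref{lem:decouple} and~\ref{lem:approx}, each time with coefficient one. Its coefficient in the final bound is therefore an absolute constant, independent of $L$. Take $\epsilon=1/6$. Let $n,n_2\to\infty$, then $B\to\infty$, then $L\to\infty$. Since $\tail(B)\to0$, $\Omega(0+)=0$ and $h(X)=O_p(1)$, both $\dis(\hat\cC)$ and $\E\,\cE(\qhat\rhat)$ tend to zero. If $F$ is strictly increasing, then $\ell(u)>0$ for all $u>0$. Inequality \eqref{eq:width}, applied for each $L$, then shows that $\qhat\rhat(X)-r^*(X)\to0$ in probability, so $\wid(\hat\cC)\to0$.
\end{proof}

\subsection{The Minimax Lower Bound}\label{app:minimax}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
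We use Assouad's method \citep[Chapter~2]{tsybakov2009}, with the staircase family that is standard in monotone estimation.

\emph{Step 1: The design.} Let $X=\varrho Z$, where $Z\sim\mathcal N(0,\Id_p)$ and $\log\varrho$ is independent and uniform on $[0,1]$. By (F3), the eigenvalues of $\bX_1^\top\bX_1$ lie in $[cn,Cn]$ except with exponentially small probability. On that event, $c\|Z\|^2/n\le h(X)\le C\|Z\|^2/n$. This gives $\Prob(h(X)>L)\le e^{-cn}$ for suitable $L$ and all $n\ge n_0$. The variables $\log(\|Z\|^2/p)$ are tight uniformly in $p$. So there is $b=b(\gamma)\ge1$ such that $\log(nh(X)/p)\in[-b,b)$ with probability at least $3/4$.

Divide $[-b,b)$ into $J$ equal intervals, and let $I_1,\dots,I_J$ be the corresponding bins of leverage values, in increasing order. We have $\log h(X)=2\log\varrho+\log h(Z)$. Given the $N$ observed features, each bin therefore contains $h(X)$ with probability at most $b/J$. Call a bin \emph{light} if it contains at most $4bN/J$ observed leverages. At most $J/(4b)$ bins are not light. Hence $h(X)$ lies in a light bin with probability at least $1/2$.

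\emph{Step 2: The hypotheses.} For $\omega\in\{0,1\}^J$, let $s_\omega=1+(j-1+\omega_j)/J$ on $I_j$. Let $s_\omega=1$ below the bins and $s_\omega=2$ above them. Each $s_\omega$ is nondecreasing.

Condition on all features, and suppose that the test feature $x$ has $h(x)$ in a light bin $I_j$. Let $\omega,\omega'$ differ only in coordinate $j$, and let $P,P'$ be the corresponding laws of the observed responses. Two centered Gaussians with standard deviations in $[1,2]$ that differ by $1/J$ have Kullback--Leibler divergence at most $C/J^2$. So $\mathrm{KL}(P,P')\le CbN/J^3$. Take $J=\lceil C_1N^{1/3}\rceil$ with $C_1$ large. By Pinsker's inequality, $P$ and $P'$ are then at total variation distance at most $1/2$.

\emph{Step 3: Separation.} The oracle half-width is
\[
r^*_\omega(x)=z_{1-\alpha/2}\Bigl(s_\omega(h(x))^2+\sum_ka_k(x)^2s_\omega(h_k)^2\Bigr)^{1/2}.
\]
Since $h(x)\le e^b$, it is bounded by a constant. Raising $\omega_j$ decreases no term and increases the first by at least $2/J$. Thus $|r_\omega^*(x)-r_{\omega'}^*(x)|\ge c/J$.

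By Chebyshev's inequality, the event $A=\{|\fhat(x)|\le4e^{b/2}\}$ has $P(A)\ge3/4$. Hence $\int_A\min(dP,dP')\ge1/4$. On $A$, the two oracles lie in a fixed bounded set, on which both densities of $Y$ are bounded below. Their symmetric difference has length at least $c/J$. By the triangle inequality, any set $\cC(x)$ has losses under $\omega$ and $\omega'$ that sum to at least $c/J$ on $A$. This holds for the disagreement loss and for the width loss.

The two conditional risks therefore sum to at least $c/(4J)$. Average over $\omega$, pairing vectors that differ in coordinate $j$, and then over the features. The average risk is at least $c/J\ge cN^{-1/3}$.
\end{proof}

\subsection{The Gap of Leverage-Only Weights}\label{app:leverage}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:leverage}}]
\textbf{Part 1.} Condition on $\bX_1$. We may assume $h(x)<\infty$. We may also assume $\qhat<\infty$, since otherwise $\alpha<1/(n_2+1)$ and the coverage is $1$. Put
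\[
\Psi(t,z)=F(z+t)-F(z-t),\qquad\psi(t)=f(t)-f(-t).
\]
The function $\psi$ is bounded and Lipschitz, and $\Psi(t,z)=\Psi(t,0)+\psi(t)z+O(z^2)$ uniformly in $t$. Define
\[
z(x)=\frac{W(x)}{s_x},\qquad\bar z=\int_{\{h\le1\}}z\,dP_X,\qquad\vartheta=\int_{\{h\le1\}}z^2\,dP_X+P_X(h>1).
\]
Then $\E z(x)=\E\bar z=0$, $\E z(x)^2\le\kappa^2h(x)$, $\bar z^2\le\vartheta$ and $\E\vartheta\le\kappa^2\bar h$. The variable in (F4) is
\[
\Pi=\int\Psi(\qhat,z)\,dP_X=\Psi(\qhat,0)+\psi(\qhat)\bar z+O(\vartheta).
\]
The coverage at $x$ is therefore
\begin{equation}\label{eq:second}
\E\Psi(\qhat,z(x))=\E\Pi+\E\bigl[\psi(\qhat)(z(x)-\bar z)\bigr]+O(h(x)+\bar h).
\end{equation}

Let $t_0$ solve $\Psi(t_0,0)=\tau$. Since $f$ is positive and continuous, $\min\{1,|t-t_0|\}\le C|\Psi(t,0)-\tau|$ for $t\ge0$. Also $|\Pi-\Psi(\qhat,0)|\le\min\{1,C(\sqrt\vartheta+\vartheta)\}\le C\sqrt\vartheta$. Hence
\[
|\psi(\qhat)-\psi(t_0)|\le C\bigl(|\Pi-\tau|+\sqrt\vartheta\bigr).
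\]
As $z(x)-\bar z$ is centered, we may replace $\psi(\qhat)$ by $\psi(\qhat)-\psi(t_0)$ in \eqref{eq:second}. The middle term is then at most $C\,\E[(\Pi-\tau)^2+\vartheta+z(x)^2]$ in absolute value, and (F4) gives the pointwise bound. The coverage error is at most $1$, so $h(x)$ may be replaced by $\min\{1,h(x)\}$. Averaging and applying Lemma~\ref{lem:block} bounds the gap.

\textbf{Part 2.} \emph{Step 1: The model.} Let $\nu=\alpha/4$ and $\zeta=\min\{\alpha,\tau\}/4$. Let $\lambda\in(0,1]$ be a constant, depending only on $\alpha$, to be chosen below. Take $s\equiv\sigma$ and
\[
\sigma\eta_i=b_i-\nu+\lambda Z_i',
\]
where $b_i\sim\mathrm{Bernoulli}(\nu)$ and $Z_i'\sim\mathcal N(0,1)$ are independent, and $\sigma^2=\nu(1-\nu)+\lambda^2$. Let $P_X$ put mass $1/(2n)$ on each of the $2p$ signed coordinate vectors. It puts its remaining mass $1-p/n$ on $\mathcal N(0,\lambda^2\Id_p/n)$.

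By Hoeffding's inequality, at least $n/2$ training rows are Gaussian, except with exponentially small probability. By (F3), the Gram matrix of the Gaussian rows has its eigenvalues in $[\lambda^2/100,4\lambda^2]$ on an event $A$ of probability at least $1-Ce^{-cn}$. Since also $\Prob(\|X\|>1)\le e^{-cn}$, the leverage tail bound holds with $L=100/\lambda^2$ for $n\ge n_0$.

\emph{Step 2: Equal leverage, different quantiles.} Work on $A$. Call a coordinate $j$ \emph{single} if exactly one training row is a signed copy of the $j$-th coordinate vector. Let $x=X_k$ be that row. Then
\[
a_k(x)=\|a(x)\|^2=h_k=\bigl((\bX_1^\top\bX_1)^{-1}\bigr)_{jj}\ge\frac1{(\bX_1^\top\bX_1)_{jj}}\ge\frac1{1+4\lambda^2}.
\]
So $a(x)$ is at squared distance $1-h_k\le4\lambda^2$ from the $k$-th coordinate vector of $\R^n$. It follows that
\[
R(x)=b_0-b_k+E_+,\qquad R(-x)=b_0+b_k-2\nu+E_-,\qquad\E[E_\pm^2\mid\bX_1]\le C\lambda^2,
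\]
with $C$ universal. Choose $\lambda$ so that Chebyshev's inequality gives $\Prob(|E_\pm|\ge\nu/2\mid\bX_1)\le\zeta$. We have $\Prob(b_0=b_k)\ge1-2\nu$, while $|b_0+b_k-2\nu|\ge2\nu$ always. Therefore
\[
G_x(\nu/2)\ge1-2\nu-\zeta\ge\tau+\zeta,\qquad G_{-x}(3\nu/2)\le\zeta\le\tau-\zeta .
\]
Consequently $r^*(-x)-r^*(x)\ge\nu$, and $|G_x(t)-\tau|+|G_{-x}(t)-\tau|\ge\zeta$ for every $t$.

A coordinate is single with probability $(1-1/n)^{n-1}\ge1/e$. For $n\ge n_0$, the expected number of single coordinates on $A$ is thus at least $p/3$. Each of $\pm x$ has mass $1/(2n)$. This proves $\wid(\cC)\ge c\,p/n$ for every set whose width is even in $x$. It also proves $\E\,\cE(r)\ge\zeta p/(6n)$ for every even half-width $r$.

\emph{Step 3: Calibration.} Given $w$, choose $t=t(\bX_1)$ so that $r=t/w$ satisfies $\int G_x(r(x))\,dP_X=\tau$. The interval $\fhat\pm r$ has gap $\E\,\cE(r)\ge\zeta p/(6n)$. It and $\hat\cC^w$ are nested in the same order at every $x$, so $Y$ falls in their symmetric difference with probability
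\[
\E\Bigl|\Pi-\int G_x^{\noise}(r(x))\,dP_X\Bigr|\le n_2^{-1/2}+\E\Gamma .
\]
Here $\Pi$ is the variable in (F4), and $\Gamma$ is that of Lemma~\ref{lem:decouple} for the single pair $(1,r)$. The noise has Gaussian tails and a density of bounded variation. The lemma, applied with $\epsilon/2$ and $B=\lceil n^{\epsilon/2}\rceil$, gives $\E\Gamma\le C_{\alpha,\epsilon}n^{-1/2+\epsilon}$. The gaps of two prediction sets differ by at most the probability of their symmetric difference, which completes the proof.
\end{proof}

\end{document}
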